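\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{Generative Stochastic Networks: Stationarity from One Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a proof, a few lines long, of the main theorem of Alain et al.\ (2015)
on Generative Stochastic Networks (GSNs). The theorem states that two matching
conditions on the first transition of a GSN make the data distribution the
visible marginal of its stationary distribution. The original proof constructs
a second Markov chain on the latent variables, shows that this chain is
homogeneous and stationary, and then restores the visible variables. We show
that none of this is needed. One condition says that the first encoding
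preserves the joint law of the state, the other says that the first decoding
does, and every conclusion can be read from the resulting fixed point equation.
The proof uses no auxiliary result, needs no densities, and lets the encoder
depend arbitrarily on its previous state.
\end{abstract}

\section{Introduction}

Denoising auto-encoders can be turned into generative models by alternating
corruption and reconstruction \citep{Bengio2013}. GSNs extend this construction
by giving the encoder a memory: each latent state depends on the previous
latent state as well as on the visible one. Their justification is Theorem~3 of
\citet{Alain2015}, the ``Main result about GSNs'', which appeared earlier with
the same proof as Theorem~2 of \citet{Bengio2014}.

The other arguments that we know of concern updates without memory.
\citet{Bachman2015} remove the dependence on the previous latent state, note
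that this avoids complications in the original proofs, and appeal to Gibbs
sampling. \citet{Lamb2017} prove stationarity for an adversarially trained
chain by matching the laws of consecutive pairs, again with a memoryless
encoder. More recently, \citet{Schlesinger2026} study detailed balance for
chains that resample each block of variables given only the other blocks. For
the theorem with memory, the original proof is the simplest earlier one known
to us. Does memory really call for a longer argument?

We show that it does not, in the following steps:

{\bf 1 -- Intuition:} Section~\ref{sec:half} locates the extra work in the
original proof, and says which ingredients we take from earlier papers.

{\bf 2 -- Short proof:} Section~\ref{sec:main} proves all three conclusions of
the theorem, on arbitrary measurable spaces, from one displayed identity.

{\bf 3 -- Scope:} Section~\ref{sec:assumptions} checks our statement against
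the original and shows that neither matching condition can be dropped.
Section~\ref{sec:approx} applies the same identity when the conditions hold
only approximately. The proof depends on neither section.

\section{Tracking only half of the state}
\label{sec:half}

A GSN has a visible variable $X_t$, a latent variable $H_t$, an encoder $f$ and
a decoder $g$. For $t\geq1$, the variable $X_t$ is decoded from $H_t$. At time
zero the order is reversed, because $X_0$ is a data point and $H_0$ is drawn
given $X_0$. The proof of \citet{Alain2015} is built around this reversal. It
shows in turn that
\begin{enumerate}
\item $H_0$ and $H_1$ have the same law;
\item $(X_0,H_0)$ and $(X_1,H_1)$ have the same law;
\item $g$ is therefore also the conditional law of $X_0$ given $H_0$;
\item using step 3 to integrate out the visible variable, the transition from
$H_0$ to $H_1$ agrees with all later latent transitions;
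\item by induction from steps 1 and 4, all the $H_t$ have the same law;
\item after applying $g$ again, all the pairs $(X_t,H_t)$ have the same law.
\end{enumerate}

The reversal matters only because $X_0$ is integrated out. A transition from
$H_0$ alone depends on how $X_0$ is distributed given $H_0$. A transition from
the pair $(X_0,H_0)$ does not depend on how that pair was produced, so
\emph{the chain of pairs is homogeneous from time zero by definition}. If we
keep the whole state, steps 1, 4, 5 and 6 reduce to the remark that a fixed
point stays fixed. Step 3, on which the original proof turns, becomes a
by-product.

The ingredients that remain are not new. Identity~\eqref{eq:swap} below is
step~2 of \citet{Alain2015}, written for events. Deducing stationarity from the
equality of two consecutive laws is elementary, and
\citet[Proposition~1]{Lamb2017} do so in their memoryless setting. Composing
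updates that each preserve a joint law is the standard principle behind hybrid
samplers \citep{Tierney1994}. Our contribution is the observation that this is
all the GSN theorem requires.

\section{Generative Stochastic Networks}

In this section we define the chain, then state and prove the theorem. We
afterwards examine its assumptions and the effect of small errors in them.

\subsection{The Markov chain on pairs}

The visible and latent variables take values in arbitrary measurable spaces,
and $f$ and $g$ are probability kernels. Let $X_0$ follow the data distribution
and let $\mu$ be the joint law of $(X_0,H_0)$. For each $t\geq0$ we draw,
conditionally on everything drawn before,
\[
H_{t+1}\sim f(\,\cdot\mid H_t,X_t),
\qquad
X_{t+1}\sim g(\,\cdot\mid H_{t+1}).
\]
This is the graphical model of \citet{Alain2015} together with their first two
hypotheses, which say that $f$ and $g$ do not vary with $t$. We write $K$ for
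this transition on pairs. Thus $(X_t,H_t)$ has law $\mu K^t$, and a probability
distribution $\pi$ is stationary when $\pi K=\pi$.

\subsection{Main result}
\label{sec:main}

Two hypotheses remain. The first asks that, given the data point, the latent
state have the same distribution before and after encoding. The second asks
that, given the new latent state, the visible state have the same distribution
before and after decoding.

\begin{theorem}[\citealp{Alain2015}, Theorem 3]
\label{thm:main}
Suppose that, almost surely,
\begin{itemize}
\item[\textup{(E)}] $P(H_0\in B\mid X_0)=P(H_1\in B\mid X_0)$,
\item[\textup{(D)}] $P(X_0\in A\mid H_1)=P(X_1\in A\mid H_1)$,
\end{itemize}
for each measurable $A$ and $B$. Then
\begin{itemize}
\item[\textup{(a)}] $g$ is the conditional law of $X_0$ given $H_0$;
\item[\textup{(b)}] $(X_t,H_t)$ has law $\mu$ for every $t\geq0$;
\item[\textup{(c)}] $\mu$ is stationary. If $\pi$ is the stationary
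distribution of the chain, meaning either the only stationary distribution or
the limit of the laws of $(X_t,H_t)$, then $\pi=\mu$, so its visible marginal
$\pi_X$ is the data distribution.
\end{itemize}
\end{theorem}

\begin{proof}
Integrating (E) over $\{X_0\in A\}$ and (D) over $\{H_1\in B\}$ gives
\begin{equation}
\label{eq:swap}
P(X_0\in A,\,H_0\in B)=P(X_0\in A,\,H_1\in B)=P(X_1\in A,\,H_1\in B).
\end{equation}
So $(X_0,H_0)$ has the same law as $(X_1,H_1)$. This gives (a), since $X_1$ is
drawn from $g(\,\cdot\mid H_1)$. It also says that $\mu=\mu K$, whence
$\mu K^t=\mu$ for all $t$, which gives (b) and (c).
\end{proof}

In words, the state moves from $(X_0,H_0)$ to $(X_0,H_1)$ to $(X_1,H_1)$, and
each hypothesis says that one of the two moves leaves its law unchanged.

A denoising auto-encoder is the case where $f(\,\cdot\mid h,x)$ is a corruption
process $\mathcal{C}(\,\cdot\mid x)$. Drawing $H_0$ from
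$\mathcal{C}(\,\cdot\mid X_0)$ makes (E) automatic, and (D) says that $g$ is
the exact denoising distribution. The theorem also covers chains that are not
Gibbs samplers. For instance, let $H_0$ be uniform on $\mathbb{Z}/3\mathbb{Z}$
and independent of $X_0$, let the encoder add an independent fair bit to $H_t$,
and let the decoder draw a fresh data point. Both conditions hold, although $f$
is not a conditional of $\mu$ and the chain is not reversible.

\subsection{A note about the assumptions}
\label{sec:assumptions}

{\bf Densities.} \citet{Alain2015} state their last two hypotheses as pointwise
equalities of conditional densities, which imply (E) and (D) by integration. In
the discrete case, (a)--(c) are their pointwise conclusions wherever the
conditional probabilities are defined. In the continuous case, equal laws admit
the same density, so their conclusions hold up to the unavoidable choice of
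densities on null sets.

{\bf The stationary distribution.} The original statement assumes that a
stationary distribution exists and then calls it \emph{the} stationary
distribution. Existence follows from (c) and need not be assumed. The definite
article does need a meaning, and (c) covers both of the usual ones. It cannot
mean an arbitrary stationary distribution. Indeed, let $X_0$ be a fair bit and
put $H_0=X_0$, $H_{t+1}=X_t$ and $X_{t+1}=H_{t+1}$. Then (E) and (D) hold, but
the point mass at $(0,0)$ is stationary and has the wrong marginal.

{\bf The two conditions.} Neither can be dropped. In both examples below, $X_0$
is a fair bit, $H_0=0$ and $X_{t+1}=H_{t+1}$.
\begin{itemize}
\item If $H_{t+1}=0$, then $H_1=H_0$, so (E) holds.
\item If $H_{t+1}=H_t+X_t \bmod 2$, then $X_1=X_0$, so (D) holds.
\end{itemize}
Each chain is absorbed at $(0,0)$ within two steps from any state. Its only
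stationary distribution is therefore the point mass there, whose visible
marginal is not that of a fair bit.

\subsection{Handling approximate conditions}
\label{sec:approx}

A trained network will satisfy \eqref{eq:swap} only approximately. Write
$\|\alpha-\beta\|=\sup_S|\alpha(S)-\beta(S)|$ for total variation distance and
$\mathcal{L}$ for the law of a pair, and measure the two errors by
\[
\varepsilon_E=\|\mathcal{L}(X_0,H_0)-\mathcal{L}(X_0,H_1)\|,
\qquad
\varepsilon_D=\|\mathcal{L}(X_0,H_1)-\mathcal{L}(X_1,H_1)\|.
\]
The identity then becomes a triangle inequality. We combine it with the usual
contraction argument from the perturbation theory of Markov chains
\citep{Seneta1988,Mitrophanov2005}.

\begin{proposition}
Let $\pi$ be stationary for $K$. Suppose there are an integer $m\geq1$ and a
number $\rho<1$ such that
$\|\alpha K^m-\beta K^m\|\leq\rho\|\alpha-\beta\|$ for all probability
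distributions $\alpha$ and $\beta$. Then, without assuming \textup{(E)} or
\textup{(D)},
\[
\|\mu-\pi\|\leq\frac{m(\varepsilon_E+\varepsilon_D)}{1-\rho},
\]
and the same bound holds between the data distribution and $\pi_X$.
\end{proposition}

\begin{proof}
We have $\|\mu-\mu K\|\leq\varepsilon_E+\varepsilon_D$. Applying a kernel does
not increase total variation distance, so
\[
\|\mu-\pi\|
\leq\sum_{j=0}^{m-1}\|\mu K^j-\mu K^{j+1}\|+\|\mu K^m-\pi K^m\|
\leq m(\varepsilon_E+\varepsilon_D)+\rho\|\mu-\pi\|.
\]
Rearranging gives the bound. Passing to marginals does not increase the
distance either.
\end{proof}

\section{Conclusion}

We have proved the main theorem on GSNs by following the joint law of the
visible and latent variables through one transition. The two matching
conditions say that the two halves of this transition preserve that law. An
encoder with memory therefore needs no separate treatment, and no chain on the
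latent variables has to be constructed. As with the original theorem, whether
training achieves the conditions and how quickly the chain mixes are separate
questions.

\begin{thebibliography}{9}
\small

\bibitem[Alain et~al.(2015)]{Alain2015}
G.~Alain, Y.~Bengio, L.~Yao, J.~Yosinski, \'E.~Thibodeau-Laufer, S.~Zhang and
P.~Vincent. GSNs: Generative stochastic networks. arXiv:1503.05571, 2015.

\bibitem[Bachman and Precup(2015)]{Bachman2015}
P.~Bachman and D.~Precup. Variational generative stochastic networks with
collaborative shaping. In \emph{ICML}, 2015. arXiv:1708.00805.

\bibitem[Bengio et~al.(2013)]{Bengio2013}
Y.~Bengio, L.~Yao, G.~Alain and P.~Vincent. Generalized denoising auto-encoders
as generative models. In \emph{NIPS}, pages 899--907, 2013. arXiv:1305.6663.

\bibitem[Bengio et~al.(2014)]{Bengio2014}
Y.~Bengio, \'E.~Thibodeau-Laufer, G.~Alain and J.~Yosinski. Deep generative
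stochastic networks trainable by backprop. In \emph{ICML}, pages 226--234,
2014. arXiv:1306.1091.

\bibitem[Lamb et~al.(2017)]{Lamb2017}
A.~Lamb, R.~D. Hjelm, Y.~Ganin, J.~P. Cohen, A.~Courville and Y.~Bengio.
GibbsNet: Iterative adversarial inference for deep graphical models. In
\emph{NIPS}, 2017. arXiv:1712.04120.

\bibitem[Mitrophanov(2005)]{Mitrophanov2005}
A.~Yu. Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov
chains. \emph{Journal of Applied Probability}, 42(4):1003--1014, 2005.

\bibitem[Schlesinger et~al.(2026)]{Schlesinger2026}
D.~Schlesinger, B.~Flach and A.~Shekhovtsov. Deep multivariate models with
parametric conditionals. arXiv:2602.01953, 2026.

\bibitem[Seneta(1988)]{Seneta1988}
E.~Seneta. Perturbation of the stationary distribution measured by ergodicity
coefficients. \emph{Advances in Applied Probability}, 20(1):228--230, 1988.

\bibitem[Tierney(1994)]{Tierney1994}
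L.~Tierney. Markov chains for exploring posterior distributions.
\emph{Annals of Statistics}, 22(4):1701--1728, 1994.

\end{thebibliography}

\end{document}
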